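# The Price of Minimality in the Logic of Ethical Dilemmas

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumov and Yew require the set of alternatives of an ethical dilemma to be minimal, and they axiomatize the resulting modality in games with perfect information. This paper determines what the requirement costs. Valid formulae of size $N$ can need $2^{\Omega(N^2)}$ lines in their system, and $2^{O(N^2)}$ symbols always suffice. One additional rule lowers the upper bound to $2^{O(N)}$. The main result shows that such repairs can go no further. In the same language, every sound Hilbert-style system whose modal steps each assume a bounded number of dilemmas needs $2^{\Omega(N)}$ lines, already for one agent and two limits on sacrifice. The proof of the upper bounds also confirms the conjectured completeness with respect to finite games.

## Introduction

Suppose that two inspectors study a self-driving car $a$ whose brakes have failed. There are ten obstacles ahead. Let $p_i$ say that the car hits the $i$th obstacle, and let $q$ say that it leaves the road. The first inspector reports that the car faces a dilemma between the eleven alternatives $q,p_1,\dots,p_{10}$. In the sense of Naumov and Yew (2021), this means that each maneuver guarantees one of the alternatives and that no alternative can be dropped from the list. The second inspector reports a dilemma between $\neg q,p_1,\dots,p_{10}$.

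One of the reports must be wrong. Because $q$ cannot be dropped from the first list, some maneuver guarantees none of the ten collisions. In particular, this maneuver has an outcome. In that outcome $q$ is true according to the first inspector and false according to the second. Hence, for any limit $s$ on sacrifice, the formula

$$\neg\big([a:q,p_1,\dots,p_{10}]_s\wedge[a:\neg q,p_1,\dots,p_{10}]_s\big)$$

is valid. By Naumov and Yew's completeness theorem, it is derivable in their system. We will see that **each of its derivations has at least $2^{99}$ lines**, even though all propositional tautologies are axioms.

The cause is minimality. When two dilemmas are combined, or when the limit on sacrifice is tightened, some alternatives might become redundant. One does not know which, so the axioms list every subset that could survive. We ask whether better notation or better axioms can avoid this case analysis, and we obtain the following answers.

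1. To express a dilemma between $n$ propositional variables *without* the minimality condition, exactly $2^n-1$ minimal dilemmas are needed (Theorem 1).
2. In the original system, the worst-case length of a shortest derivation of a valid formula of size $N$ is $2^{\Theta(N^2)}$ (Theorems 2 and 4).
3. One more rule improves this to $2^{O(N)}$ (Theorem 4).
4. For each fixed $k$, we can take as axioms *all* valid implications from at most $k$ dilemmas to a disjunction of dilemmas, and $2^{\Omega(N)}$ lines are still needed (Theorem 3). The hard formulae would follow from linearly many such implications, with $k=2$, if the non-minimal dilemma were a primitive modality.

These results concern the original language, in which the minimal dilemma is the only modality. In measuring size, we count each variable, coalition, and sacrifice function as one symbol.

## Overview

We begin by recalling the language and its semantics and by discussing related work. Next, we list the axioms and define the class of systems that our main theorem covers. We then reformulate dilemmas as minimal covers of set families and use this to prove the three lower bounds. The matching upper bounds come last.

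## Syntax and Semantics

The definitions in this section are those of Naumov and Yew (2021). Fix a nonempty set $\mathcal A$ of agents and an infinite set of propositional variables. A *coalition* is a nonempty set of agents. A *sacrifice function* is a map $s:\mathcal A\to[0,+\infty]$. We order such functions pointwise and write $\mathbf 0$ and $\mathbf 1$ for the constant ones.

**Definition 1.** A game consists of

1. a set $W$ of states and a set $\Delta$ of actions,
2. a mechanism $M\subseteq W\times\Delta^{\mathcal A}\times W$,
3. a cost $|d|^a_w\in[0,+\infty]$ of each action $d$ for each agent $a$ in each state $w$, such that every agent has an action of cost zero in every state,
4. a set $\pi(p)\subseteq W$ for each variable $p$.

The mechanism can be nondeterministic, and an action profile need not lead to any state.

The language $\Phi$ has the grammar

$$\varphi:=p\mid\neg\varphi\mid\varphi\to\varphi\mid[C:X]_s,$$

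where $C$ is a coalition, $s$ is a sacrifice function, and $X$ is a finite nonempty set of formulae. The other Boolean connectives are the usual abbreviations. The *size* of a formula is its number of symbols after all abbreviations are expanded.

A *strategy* of $C$ is a function $t\in\Delta^C$. A state $u$ is an *$s$-outcome* of $t$ in $w$ if $(w,\delta,u)\in M$ for some profile $\delta$ that extends $t$ and satisfies $|\delta(a)|^a_w\le s(a)$ for all $a\in\mathcal A$. Strategy $t$ *forces* a formula under $s$ if the formula is true in all its $s$-outcomes.

**Definition 2.** Satisfaction is defined for variables and Boolean connectives in the standard way, and $w\Vdash[C:X]_s$ if

- (a) in state $w$, each strategy of $C$ forces under $s$ some member of $X$, and
- (b) no nonempty proper subset of $X$ has property (a).

A formula is *valid* if it is true in all states of all games. The *weak dilemma* is the abbreviation

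$$[\![C:X]\!]_s=\bigvee_{\varnothing\ne Z\subseteq X}[C:Z]_s .$$

It is true exactly when condition (a) holds.

## Literature Review

Naumov and Yew (2021) prove that their system is sound and strongly complete. They conjecture weak completeness for finite games and, as a consequence, decidability. They do not consider the length of derivations, and we know of no later work that does so for this logic.

Without sacrifice, the weak dilemma is closely related to instantial neighbourhood logic (van Benthem et al. 2017) and to socially friendly coalition logic (Goranko and Enqvist 2018). For an individual agent, it corresponds to the window modality of inquisitive action logic applied to an inquisitive disjunction. Ciardelli (2026) axiomatizes that logic and proves its finite model property. The primitive modalities of these logics impose no minimality condition on the alternatives.

The closest lower bounds are due to Hrubeš (2007), who proved exponential bounds on the number of lines in Hilbert-style systems for K and several other modal logics. Jeřábek (2009) extended them to transitive logics of unbounded branching. Akbar Tabatabai (2025) surveys the method. A dilemma with one alternative is a box modality, so these results are the natural benchmark here. They rest on monotone circuit lower bounds and have the form $2^{\Omega(N^\varepsilon)}$ with $\varepsilon<1$. Our arguments are specific to dilemmas and use no circuit complexity. They give exponents $N^2$ and $N$, both optimal up to a constant factor.

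We borrow several general ideas. Showing that short derivations are narrow, and removing wide lines by a random choice, are familiar from resolution (Beame and Pitassi 1996; Ben-Sasson and Wigderson 2001). One step of Lemma 5 is in the spirit of the critical clauses of Paturi, Pudlák, and Zane (1997). Counting the modal subformulae needed to separate a family of models is a standard way to prove succinctness results. Our upper bounds adapt the elimination of types of Pratt (1979).

## Axioms

We write $\mathsf{NY}$ for the system of Naumov and Yew. Its axioms are all propositional tautologies and the following:

1. Combination: $[C:X]_s\to([C:Y]_s\to[\![C:X\otimes Y]\!]_s)$, where $X\otimes Y=\{\varphi\wedge\psi\mid\varphi\in X,\psi\in Y\}$.
2. Monotonicity: $[C:X]_{s'}\to[\![D:X]\!]_s$, for $C\subseteq D$ and $s\le s'$.
3. Minimality: $[C:X]_s\to\neg[C:Y]_s$, for $Y\subsetneq X$.
4. No Alternatives: $[C:\varphi]_s\to[D:\varphi]_s$.

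Its rules are Modus Ponens and the Necessitation and Substitution rules

$$\frac{\varphi}{[C:\varphi]_s}\qquad\qquad\frac{\{\varphi\to\tau(\varphi)\mid\varphi\in X\}}{[C:X]_s\to[\![C:\tau(X)]\!]_s},$$

where $\tau$ is any map from formulae to formulae. The only result that we use from their paper is that all theorems of $\mathsf{NY}$ are valid.

The system $\mathsf{NY}^+$ also has the following *Merge* rule, for each map $\tau:X\times Y\to Z$:

$$\frac{\{\varphi\wedge\psi\to\tau(\varphi,\psi)\mid\varphi\in X,\ \psi\in Y\}}{[C:X]_s\to([C:Y]_s\to[\![C:Z]\!]_s)} .$$

This rule preserves validity: if its premises are valid, then a strategy that forces $\varphi$ and $\psi$ also forces $\tau(\varphi,\psi)$.

A derivation is a sequence of formulae, called lines, and each line can be used any number of times. The size of a derivation is the total size of its lines. A line is *modal* if it is neither a tautology nor obtained by Modus Ponens.

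An *atom* is a formula of the form $[C:X]_s$. It is an *outer* atom of $\varphi$ if it occurs in $\varphi$ outside the scope of all modalities. An *assignment* gives arbitrary truth values to variables and atoms, and thus to all formulae. Propositional consequence is understood with respect to assignments. By induction, every line of a derivation is a propositional consequence of its modal lines.

**Definition 3.** A *$k$-clause* is a formula

$$\alpha_1\wedge\dots\wedge\alpha_l\to\beta_1\vee\dots\vee\beta_m$$

with $0\le l\le k$ and $m\ge0$, whose *assumptions* $\alpha_i$ and *conclusions* $\beta_j$ are atoms. A Hilbert-style system in the language $\Phi$ is *$k$-bounded* if its theorems are valid and each modal line of each of its derivations is propositionally equivalent to a $k$-clause.

The definition does not limit the number of conclusions, the number of alternatives in an atom, or the formulae inside the atoms. Both $\mathsf{NY}$ and $\mathsf{NY}^+$ are 2-bounded. We identify each modal line with a corresponding clause, which for these two systems is the evident one.

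**Lemma 1.** Let $\varphi$ be the negation of a formula built from atoms by $\wedge$ and $\vee$. If $\varphi$ has a derivation with $L$ lines in a $k$-bounded system, then it is a propositional consequence of a set $\Gamma$ of modal lines of this derivation whose clauses have, altogether, at most $kL$ distinct assumptions and conclusions.

*Proof.* Take a minimal set $\Gamma$ of modal lines that propositionally implies $\varphi$. Its clauses have at most $kL$ assumptions. It suffices to show that each conclusion $\beta$ of a clause $\gamma\in\Gamma$ is one of these assumptions.

Suppose it is not. By minimality, some assignment satisfies $\Gamma\setminus\{\gamma\}$ and falsifies $\varphi$. Change the value of $\beta$ to true. Now $\gamma$ is satisfied. The other clauses remain satisfied because none of them assumes $\beta$. Formula $\varphi$ remains false because of its form. This contradicts the choice of $\Gamma$. ⊠

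## Dilemmas as Covers

Let $V$ be a finite set of states that have a fixed valuation and no outgoing transitions. In such a state every strategy forces every formula, so truth there does not depend on the rest of the game. The *failure set* of a formula $\varphi\in\Phi$ is

$$\langle\varphi\rangle=\{v\in V\mid v\nVdash\varphi\}.$$

Note that $\langle\varphi\wedge\psi\rangle=\langle\varphi\rangle\cup\langle\psi\rangle$.

**Definition 4.** Let $E$ be a nonempty family of subsets of $V$. A set $X$ of formulae *covers* $E$ if for each $e\in E$ there is $\varphi\in X$ with $\langle\varphi\rangle\subseteq e$. If $\varphi$ is the only such member of $X$, then $e$ is *private* to $\varphi$. A cover is *minimal* if none of its proper subsets is a cover.

A cover is minimal exactly when each of its members has a private set. Informally, $e$ is the set of states that an action rules out.

For nonempty families $E$ and $K$, define the assignment $\nu(E,K)$ as follows. All variables are false. If $s\ge\mathbf 1$, then $[C:X]_s$ is true when $X$ is a minimal cover of $K$. For any other $s$, it is true when $X$ is a minimal cover of $E$. We call atoms of the first kind *high* and those of the second kind *low*.

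**Lemma 2.** If each member of $E$ includes a member of $K$, then $\nu(E,K)$ gives the truth values of all formulae in some state of some game. In particular, it satisfies every valid formula.

*Proof.* Add to $V$ a new state $w$ in which all variables are false. The actions are the pairs $(e,0)$ with $e\in E$, the pairs $(e,1)$ with $e\in K$, and one idle action of cost zero. Action $(e,c)$ always costs $c$. There is a transition from $w$ to $v\in V$ when all agents choose the same pair $(e,c)$ and $v\notin e$. There are no other transitions.

Suppose that a strategy assigns $(e,c)$ to all members of a coalition and that $c\le s(a)$ for all $a\in\mathcal A$. Its $s$-outcomes in $w$ form the set $V\setminus e$, so it forces $\varphi$ exactly when $\langle\varphi\rangle\subseteq e$. All other strategies have no $s$-outcomes.

Thus, condition (a) of Definition 2 says that $X$ covers $E$ if the atom is low, and that $X$ covers $E\cup K$ if it is high. By the hypothesis, $E\cup K$ and $K$ have the same covers. ⊠

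## Dilemma vs Weak Dilemma

We first show that neither the definition of the weak dilemma nor the Monotonicity axiom can be shortened. Let $V=\{v_1,\dots,v_n\}$, with $p_i$ false only in $v_i$. For each nonempty $S\subseteq\{1,\dots,n\}$, let $E_S=\{\{v_i\}\mid i\in S\}$. Let $E_*=\{\varnothing\}$.

**Lemma 3.** For each finite nonempty set $X$ of formulae, there is at most one $S$ such that $X$ is a minimal cover of exactly one of the families $E_S$ and $E_*$.

*Proof.* If a member of $X$ has an empty failure set, then $X$ is a minimal cover of either family exactly when $|X|=1$. Otherwise, $X$ does not cover $E_*$. In that case it can be a minimal cover of $E_S$ only if $\{\langle\varphi\rangle\mid\varphi\in X\}=E_S$, and this determines $S$. ⊠

**Theorem 1.** Let $n\ge1$ and $P=\{p_1,\dots,p_n\}$.

1. Every formula of $\Phi$ that is equivalent to $[\![C:P]\!]_s$ in all games has at least $2^n-1$ distinct outer atoms.
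2. If $[C:P]_{\mathbf 1}\to[\![C:P]\!]_{\mathbf 0}$ is a propositional consequence of a set of valid formulae, then one of these formulae has at least $2^n$ distinct outer atoms.

The two formulae themselves attain these bounds.

*Proof.* For part 1, note that the assignments $\nu(E_S,E_S)$ and $\nu(E_*,E_*)$ come from games by Lemma 2. The weak dilemma is true under the former and false under the latter. Hence, for each of the $2^n-1$ sets $S$, an equivalent formula has an outer atom on which the two assignments differ. By Lemma 3, these atoms are distinct.

For part 2, let $K=E_{\{1,\dots,n\}}$. The assignment $\nu(E_*,K)$ falsifies the given implication. We show that it satisfies every valid formula $\psi$ with fewer than $2^n$ outer atoms.

If none of these atoms is high, then the assignment agrees on them with $\nu(E_*,E_*)$. Otherwise, at most $2^n-2$ of them are low. By Lemma 3, the assignment then agrees on all of them with $\nu(E_S,K)$ for some $S$. In both cases it satisfies $\psi$ by Lemma 2. ⊠

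By part 2, no sound and complete Hilbert-style system in the language $\Phi$ has a bound on the total number of outer atoms in its modal lines. This is why Definition 3 bounds only the number of assumptions.

## Lower Bound for the Original System

We now return to the two inspectors. For $n\ge2$, any coalition $C$, and any sacrifice function $s$, let

$$\varphi_n=\neg\big([C:q,p_1,\dots,p_n]_s\wedge[C:\neg q,p_1,\dots,p_n]_s\big).$$

This formula has size $O(n)$, and it is valid by the argument in the introduction.

**Lemma 4.** If a set of modal lines of an $\mathsf{NY}$ derivation propositionally implies $\varphi_n$, then it contains an instance of Combination with $|X|\ge n$ and $|Y|\ge n$.

*Proof.* Let $V=\{u_1,\dots,u_n,v_1,\dots,v_n\}$. Choose the valuation so that $\langle p_i\rangle=\{u_i,v_i\}$ and $\langle q\rangle=\{u_1,\dots,u_n\}$. Then $\langle\neg q\rangle=\{v_1,\dots,v_n\}$. Consider the families

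$$E_1=\{\langle q\rangle,\langle p_1\rangle,\dots,\langle p_n\rangle\},\qquad E_2=\{\langle\neg q\rangle,\langle p_1\rangle,\dots,\langle p_n\rangle\}.$$

Call a set of formulae *good* if it covers at least one of them. Define an assignment by making an atom true when its set of alternatives is a minimal good set, whatever its coalition and subscript. A weak dilemma is then true exactly when its set of alternatives is good.

Both sets of alternatives in $\varphi_n$ are good. If $p_i$ is removed from either of them, then $\{u_i,v_i\}$ is no longer covered, because $n\ge2$. The set $\{p_1,\dots,p_n\}$ is not good either. Thus, both atoms of $\varphi_n$ are true, and $\varphi_n$ is false.

It remains to show that the assignment satisfies all modal lines other than those named in the lemma. For Monotonicity, Minimality, and No Alternatives this follows directly from its definition.

The premise $\varphi$ of an application of Necessitation is valid. Hence $\langle\varphi\rangle=\varnothing$, and $\{\varphi\}$ is a minimal good set. The premises of an application of Substitution are also valid. Hence $\langle\tau(\varphi)\rangle\subseteq\langle\varphi\rangle$ for all $\varphi\in X$, and $\tau(X)$ is good whenever $X$ is.

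Finally, consider an instance of Combination in which $X$ and $Y$ are good and, say, $|X|<n$. The $n$ sets $\langle p_i\rangle$ are pairwise disjoint. By the pigeonhole principle, two of them include the failure set of the same member of $X$, so this failure set is empty. Therefore, $X$ covers both families, and $X\otimes Y$ covers whichever family $Y$ covers. ⊠

**Theorem 2.** For $n\ge2$, each derivation of $\varphi_n$ in $\mathsf{NY}$ has at least $2^{n^2-1}$ lines.

*Proof.* Given a derivation with $L$ lines, apply Lemma 1 with $k=2$. By Lemma 4, the resulting set $\Gamma$ contains an instance of Combination with $|X\otimes Y|=|X|\cdot|Y|\ge n^2$. This instance has at least $2^{n^2}-1$ distinct conclusions. Thus, $2L\ge2^{n^2}-1$, and the bound follows because $L$ is an integer. ⊠

## Lower Bound for All Bounded Systems

Theorem 2 depends on the choice of axioms: $\varphi_n$ is itself equivalent to a valid 2-clause. In this section we construct formulae that are hard for every bounded system.

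Fix a coalition $C$ and an integer $n\ge1$. We use a variable $q$ and variables $x_{ij},y_{ij}$, where $1\le i\le n$ and $1\le j\le3$. The six variables with first index $i$ form *block* $i$. Let

$$c_i=y_{i1}\wedge y_{i2}\wedge y_{i3},\qquad Z=\{x_{ij}\wedge y_{ij}\mid i\le n,\ j\le3\},\qquad Z_i=Z\cup\{c_{i+1},\dots,c_n\}.$$

The hard formula, of size $O(n)$, is

$$\chi_n=\neg\Big([C:Z_0]_{\mathbf 1}\ \wedge\ [C:Z\cup\{q\}]_{\mathbf 0}\ \wedge\ \bigwedge_{i=1}^n[\![C:x_{i1},x_{i2},x_{i3}]\!]_{\mathbf 0}\Big).$$

It is valid because it is a propositional consequence of these $n+2$ valid formulae:

$$[C:Z_0]_{\mathbf 1}\to[\![C:Z_0]\!]_{\mathbf 0},$$

$$[\![C:Z_{i-1}]\!]_{\mathbf 0}\wedge[\![C:x_{i1},x_{i2},x_{i3}]\!]_{\mathbf 0}\to[\![C:Z_i]\!]_{\mathbf 0}\qquad(1\le i\le n),$$

$$[\![C:Z_n]\!]_{\mathbf 0}\wedge[C:Z\cup\{q\}]_{\mathbf 0}\to\bot .$$

The middle formulae hold because a strategy that forces $c_i$ and $x_{ij}$ also forces $x_{ij}\wedge y_{ij}$.

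If weak dilemmas were atoms, all of these would be 2-clauses. To imitate them with minimal dilemmas, a derivation has to name the alternatives that are not redundant. We choose games at random so that a short derivation is unlikely to name them correctly.

### Random families

Let $V$ have one state for each variable of $\chi_n$, in which this variable alone is false. We identify the state with the variable. The failure set of a conjunction of these variables is then the set of its conjuncts.

For each block $i$, make three random choices. All $3n$ choices are independent.

1. Choose $d_i\in\{1,2,3\}$ uniformly. The two variables $x_{ij}$ with $j\ne d_i$ are called *live*.
2. With probability $1/2$, *mark* the variable $y_{id_i}$.
3. With probability $1/2$, put $i$ into a set $S$.

Let $A$ be the set of all live and all marked variables. An *anchor* is any of the $3n$ sets $A\cup\{x_{ij},y_{ij}\}$. For $J\subseteq\{1,\dots,n\}$, a *$J$-selection* is a set consisting of $q$ and one live variable from each block in $J$. We define the following families:

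- $F_J$ consists of the anchors and the $J$-selections, and $F=F_{\{1,\dots,n\}}$.
- $E_J$ consists of the anchors and the sets $B\cup\langle c_i\rangle$, where $B$ is a $J$-selection and $i\in S\setminus J$.
- $K=\{\langle\varphi\rangle\mid\varphi\in Z_0\}$.

The assignment $\nu(F,K)$ will falsify $\chi_n$. The assignments $\nu(E_J,K)$ come from games, and we will use them to show that $\nu(F,K)$ nevertheless satisfies each clause needed in a short derivation.

In the next three lemmas, $Y$ is an arbitrary finite nonempty set of formulae, fixed before the random choices. Because every anchor includes $A$, we have:

> (∗) If some member of $Y$ has a private anchor, then no other member of $Y$ has its failure set included in $A$.

**Lemma 5.** With probability at least $1-2e^{-n/24}$, the following holds for all $J$ with $|J|\le n/8$: the set $Y$ is a minimal cover of $E_J$ if and only if it is a minimal cover of $F_J$.

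*Proof.* Call $\varphi$ an *$i$-formula* if $\langle\varphi\rangle$ contains a $y$-variable of block $i$, no $y$-variable of any other block, and no $x$-variable of block $i$. Let $I$ be the set of all $i$ such that $Y$ contains an $i$-formula, and fix one such formula $\psi_i$ for each $i\in I$. These formulae are distinct. Neither they nor $I$ depend on the random choices.

*Case 1:* $|I|\le n/2$. The number $|S\setminus I|$ is the number of heads in $m\ge n/2$ fair coin tosses. By Hoeffding's (1963) inequality, it is at most $m/4$ with probability at most $e^{-m/8}\le e^{-n/16}$.

Outside this event $|S\setminus I|>n/8$. Then for each $J$ as in the statement there is $i\in S\setminus(I\cup J)$. We show that $E_J$ and $F_J$ are covered by the same subsets of $Y$.

A cover of $F_J$ covers $E_J$, because each member of $E_J$ includes a member of $F_J$. Conversely, let $Y'\subseteq Y$ cover $E_J$, and let $B$ be a $J$-selection. Some $\varphi\in Y'$ satisfies $\langle\varphi\rangle\subseteq B\cup\langle c_i\rangle$. If $\langle\varphi\rangle$ met $\langle c_i\rangle$, then $\varphi$ would be an $i$-formula, since $i\notin J$. This is impossible because $i\notin I$. Hence $\langle\varphi\rangle\subseteq B$, and so $Y'$ covers $F_J$.

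*Case 2:* $|I|>n/2$. We bound the probability of the event that $Y$ is a minimal cover of at least one of the families $E_J$ or $F_J$, for any $J$. Outside this event, the required equivalence holds trivially. Let

$$D=\{i\in I\setminus S\mid y_{id_i}\in\langle\psi_i\rangle\}.$$

The indices $i\in I$ belong to $D$ independently, each with probability at least $1/6$.

Suppose that the event occurs and $|D|\ge2$. For $i\in D$, the only members of $E_J$ or $F_J$ that can contain a $y$-variable of block $i$ are anchors. Thus, each $\psi_i$ with $i\in D$ has a private anchor. By (∗), none of their failure sets is included in $A$. On the other hand, $\langle\psi_i\rangle$ is included in an anchor and includes no pair $\{x_{lj},y_{lj}\}$. Therefore,

$$|\langle\psi_i\rangle\setminus A|=1\quad\text{for all }i\in D.\tag{1}$$

Condition on $S$ and $d_1,\dots,d_n$, which determine $D$. For $i\in D$, the number $|\langle\psi_i\rangle\setminus A|$ now depends only on whether $y_{id_i}$ is marked, and it differs in the two cases. Hence (1) has conditional probability at most $2^{-|D|}$.

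The conditional probability of our event is thus at most $2^{1-|D|}$, a bound that also holds trivially when $|D|\le1$. Taking expectations, its probability is at most

$$2\,\mathbb E\big[2^{-|D|}\big]\le2\,(11/12)^{|I|}\le2e^{-n/24}.$$

This completes the second case. ⊠

Call a formula *live* if each element of its failure set is either $q$ or a live variable. Only the failure set of a live formula can be included in a selection.

**Lemma 6.** For all values of the random choices and all $J$, if $Y$ is a minimal cover of $F_J$, then it is a minimal cover of $F$.

*Proof.* Each member of $F$ includes a member of $F_J$, so $Y$ covers $F$. Private anchors stay private. It remains to consider a formula $\varphi\in Y$ with a private $J$-selection $B$.

Suppose that the failure set of a live formula $\psi\in Y$ meets a block outside $J$. Then $\langle\psi\rangle$ is included in no $J$-selection, so $\psi$ has a private anchor. Anchors do not contain $q$, and thus $\langle\psi\rangle\subseteq A$. By (∗), there is at most one such formula $\psi$.

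Extend $B$ to a $\{1,\dots,n\}$-selection $B'$. If $\psi$ exists, do this so that $\langle\psi\rangle\not\subseteq B'$: take an element of $\langle\psi\rangle$ in a block outside $J$, and put the other live variable of that block into $B'$.

Now any member of $Y$ whose failure set is included in $B'$ has its failure set included in $B$. Therefore, $B'$ is private to $\varphi$. ⊠

Let $U(Y)$ be the set of blocks that meet the failure set of some live member of $Y$.

**Lemma 7.**

1. If $Y$ is a minimal cover of $F$, then it is a minimal cover of $F_J$ for each $J\supseteq U(Y)$.
2. For each real $r\ge0$, the probability that $Y$ is a minimal cover of $F$ and $|U(Y)|>r$ is at most $2(2/3)^r$.

*Proof.* Let $J\supseteq U(Y)$. The failure set of a member of $Y$ is included in a $\{1,\dots,n\}$-selection exactly when it is included in the $J$-selection inside it. Every $J$-selection arises in this way. Thus, the same subsets of $Y$ cover $F$ and $F_J$, which proves part 1.

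For part 2, let $Y_q=\{\varphi\in Y\mid q\in\langle\varphi\rangle\}$, and suppose that $Y$ is a minimal cover of $F$. A member of $Y$ that is not live must have a private anchor. Hence all members of $Y_q$ are live. If some member of $Y\setminus Y_q$ is live, then its failure set is included in $A$. By (∗), no other member then has a private anchor, so all members of $Y$ are live.

Thus, the set of live members of $Y$ is either $Y_q$ or $Y$. Neither of these sets depends on the random choices. If the failure sets of a fixed set of formulae meet more than $r$ blocks, choose one variable from these failure sets in each such block. The chosen variables are live independently, each with probability at most $2/3$. So the formulae are all live with probability at most $(2/3)^r$. Adding the bounds for $Y_q$ and $Y$ proves part 2. ⊠

**Theorem 3.** Let $k,n\ge1$. In every $k$-bounded system, each derivation of the valid formula $\chi_n$ has at least

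$$\frac{e^{\,n/(24k)}}{4k}$$

lines.

*Proof.* Suppose that a derivation has $L<e^{n/(24k)}/(4k)$ lines. Take the set $\Gamma$ of valid $k$-clauses given by Lemma 1, and let $r=n/(8k)$. Since $\ln(3/2)>1/3$,

$$kL\big(2e^{-n/24}+2(2/3)^r\big)\le4kL\,e^{-n/(24k)}<1 .$$

By the union bound, we can fix the random choices so that, for the set $Y$ of alternatives of every assumption or conclusion in $\Gamma$,

- (i) the equivalence of Lemma 5 holds for all $J$ with $|J|\le n/8$, and
- (ii) if $Y$ is a minimal cover of $F$, then $|U(Y)|\le r$.

Let $\nu=\nu(F,K)$. We obtain a contradiction by showing that $\nu$ falsifies $\chi_n$ and satisfies $\Gamma$.

*The assignment falsifies $\chi_n$.* The failure sets of the members of $Z_0$ are pairwise incomparable, so $Z_0$ is a minimal cover of $K$.

The set $Z\cup\{q\}$ covers $F$. Since $A$ includes no pair $\{x_{lm},y_{lm}\}$, the anchor $A\cup\{x_{ij},y_{ij}\}$ is private to $x_{ij}\wedge y_{ij}$. Each selection is private to $q$. So this cover is also minimal.

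Finally, every member of $F$ contains an $x$-variable from every block. Hence each set $\{x_{i1},x_{i2},x_{i3}\}$ covers $F$. All conjuncts in $\chi_n$ are therefore true under $\nu$.

*The assignment satisfies $\Gamma$.* Consider a clause of $\Gamma$ whose assumptions are true under $\nu$. Let $J$ be the union of the sets $U(Y)$, where $Y$ ranges over the sets of alternatives of its low assumptions. By (ii), $|J|\le kr=n/8$.

Let $\nu'=\nu(E_J,K)$. The assignments $\nu$ and $\nu'$ agree on high atoms. The low assumptions of the clause are true under $\nu'$ by part 1 of Lemma 7 and by (i).

Each member of $E_J$ includes a member of $K$. Thus, by Lemma 2, $\nu'$ satisfies the clause, and one of its conclusions is true under $\nu'$. If this conclusion is high, then it is true under $\nu$. If it is low, then its set of alternatives is a minimal cover of $E_J$. That set is a minimal cover of $F_J$ by (i), and of $F$ by Lemma 6. So the conclusion is true under $\nu$ in this case too. ⊠

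The theorem holds for a single agent and uses only the limits $\mathbf 0$ and $\mathbf 1$. Its bound remains superpolynomial when $k$ grows with $n$, provided that $k=o(n/\log n)$.

## Upper Bounds

We now show that the exponents in Theorems 2 and 3 have the right order. We use freely the fact that a propositional consequence of earlier lines can be derived from one tautology by Modus Ponens. The size of such a step is polynomial in the total size of the formulae involved.

**Lemma 8.** Let $X,Y,Z$ be nonempty sets of at most $m$ formulae, each of size at most $\ell$. The following formulae have derivations of size $2^{O(m^2)}\ell^{O(1)}$ in $\mathsf{NY}$ and of size $2^{O(m)}\ell^{O(1)}$ in $\mathsf{NY}^+$:

1. $[\![D:X]\!]_{s'}\to[\![C:X]\!]_s$, if $D\subseteq C$ and $s\le s'$.
2. $[\![C:X]\!]_s\wedge[\![C:Y]\!]_s\to[\![C:Z]\!]_s$, if each member of $X\otimes Y$ propositionally implies some member of $Z$.

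*Proof.* The first formula follows propositionally from the Monotonicity axioms for the nonempty subsets of $X$.

In $\mathsf{NY}^+$, the second follows from one application of Merge for each pair of nonempty sets $X'\subseteq X$ and $Y'\subseteq Y$. In $\mathsf{NY}$, take the Combination axiom for each such pair instead. Then apply Substitution to each of the fewer than $2^{m^2}$ nonempty subsets of $X\otimes Y$, sending each conjunction to a member of $Z$ that it implies. In both systems the premises of these rule applications are tautologies. ⊠

Taking $Y=X$ in part 2 also lets us pass from $[\![C:X]\!]_s$ to $[\![C:Z]\!]_s$ when each member of $X$ propositionally implies a member of $Z$.

Fix a formula $\varphi$ of size $N$, and let $\Sigma$ be the set of its subformulae. For each atom $[C:X]_s\in\Sigma$, take the triple $(C,X,s)$ and, if $|X|>1$, its *reducts* $(C,X\setminus\{\psi\},s)$ for $\psi\in X$. Let $\Omega$ be the set of all these triples. Then $|\Sigma|\le N$ and $|\Omega|\le2N$. Inside a formula, a triple stands for the corresponding weak dilemma.

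**Definition 5.** A *type* is a subset $T$ of the disjoint union of $\Sigma$ and $\Omega$ such that

1. membership in $T$ respects the truth tables of the negations and implications in $\Sigma$, and
2. an atom $[C:X]_s\in\Sigma$ belongs to $T$ exactly when $(C,X,s)$ belongs to $T$ and none of its reducts does.

Let $\widehat T$ be the conjunction of the members of $T$ and the negations of the other members of $\Sigma$ and $\Omega$. For a set $\mathcal T$ of types, let $\theta_{\mathcal T}=\bigvee_{T\in\mathcal T}\widehat T$. There are at most $2^{3N}$ types, and all these formulae have size $2^{O(N)}$.

**Definition 6.** Let $T\in\mathcal T$ and $\omega=(C,X,s)\in\Omega\setminus T$. A *witness* for $(T,\omega)$ in $\mathcal T$ consists of a set $R\subseteq\Sigma$ and a type $T_\chi\in\mathcal T$ for each $\chi\in X$, such that

1. $R$ meets $Y$ whenever $(D,Y,s')\in T$, $D\subseteq C$, and $s\le s'$,
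2. each $T_\chi$ meets $Y$ whenever $(D,Y,s')\in T$ and $s\le s'$,
3. $R\subseteq T_\chi$ and $\chi\notin T_\chi$ for each $\chi\in X$.

**Lemma 9.** If $(T,\omega)$ has no witness in $\mathcal T$, then a derivation of $\theta_{\mathcal T}$ can be extended to a derivation of $\theta_{\mathcal T\setminus\{T\}}$. The extension has size $2^{O(N^2)}$ in $\mathsf{NY}$ and $2^{O(N)}$ in $\mathsf{NY}^+$.

*Proof.* Let $\omega=(C,X,s)$. Let $\beta$ be the conjunction of $\theta_{\mathcal T}$ and all formulae $\bigvee Y$ such that $(D,Y,s')\in T$ and $s\le s'$.

Necessitation gives $[C:\theta_{\mathcal T}]_s$. For each of the triples just mentioned, Lemma 8 gives $\widehat T\to[D:\bigvee Y]_s$, and No Alternatives replaces $D$ by $C$. Applying part 2 of Lemma 8 repeatedly to singletons, we obtain

$$\widehat T\to[C:\beta]_s.\tag{2}$$

For $R\subseteq\Sigma$, let $X_R=\{\bigwedge R\to\chi\mid\chi\in X\}$. In order of decreasing $|R|$, we derive

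$$\widehat T\to[\![C:X_R]\!]_s.\tag{3}$$

*Case 1: $R$ satisfies condition 1 of Definition 6.* Since there is no witness, for some $\chi\in X$ no type in $\mathcal T$ satisfies conditions 2 and 3.

Consider any assignment that satisfies $\beta\wedge\bigwedge R$. It satisfies $\widehat{T'}$ for some $T'\in\mathcal T$, and the members of $\Sigma$ that it makes true are exactly those in $T'$. This type satisfies condition 2 and includes $R$, so it contains $\chi$. Therefore, $\beta$ propositionally implies $\bigwedge R\to\chi$. Formula (3) follows from (2) by Lemma 8.

*Case 2: $R$ is disjoint from $Y=\{\psi_1,\dots,\psi_m\}$, where $(D,Y,s')\in T$, $D\subseteq C$, and $s\le s'$.* Put $Q_i=X_R\cup\{\psi_{i+1},\dots,\psi_m\}$. Lemma 8 gives $\widehat T\to[\![C:Q_0]\!]_s$.

Each member of $Q_{i-1}\otimes X_{R\cup\{\psi_i\}}$ implies a member of $Q_i$. Indeed, if its first conjunct is not $\psi_i$, then this conjunct belongs to $Q_i$. Otherwise, it has the form $\psi_i\wedge(\bigwedge(R\cup\{\psi_i\})\to\chi)$, which implies $\bigwedge R\to\chi$.

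Formula (3) has already been derived for each set $R\cup\{\psi_i\}$. Thus, Lemma 8 gives $\widehat T\to[\![C:Q_i]\!]_s$ for $i=1,\dots,m$ in turn. The last of these formulae is (3).

From (3) for $R=\varnothing$, Lemma 8 gives $\widehat T\to[\![C:X]\!]_s$. Since $\omega\notin T$, we get $\neg\widehat T$, and hence $\theta_{\mathcal T\setminus\{T\}}$.

We have used Lemma 8 and propositional reasoning $2^{O(N)}$ times. Each use of Lemma 8 involved sets of at most $2N$ formulae of size $2^{O(N)}$. This gives the stated bounds. ⊠

**Lemma 10.** Suppose that every pair $(T,\omega)$ with $T\in\mathcal T$ and $\omega\in\Omega\setminus T$ has a witness in $\mathcal T$. Then there is a game with set of states $\mathcal T$ and $O(N^2)$ actions in which $T\Vdash\psi$ if and only if $\psi\in T$, for all $T\in\mathcal T$ and $\psi\in\Sigma$.

*Proof.* The actions are an idle action of cost zero and the pairs in $\Omega\times(\Sigma\cup\{*\})$. A pair with first component $(C,X,s)$ costs $s(a)$ for agent $a$ in every state. A variable is true in the types that contain it.

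For $\omega=(C,X,s)$ and $\chi\in X$, let the profile $\delta_{\omega,\chi}$ assign $(\omega,*)$ to the members of $C$ and $(\omega,\chi)$ to all other agents. For each $T$ and each $\omega\notin T$, fix a witness and put the triples $(T,\delta_{\omega,\chi},T_\chi)$, for $\chi\in X$, into the mechanism. There are no other transitions.

We claim that a triple $(D,Y,s')\in\Omega$ belongs to $T$ if and only if, for each strategy of $D$, some member of $Y$ belongs to all its $s'$-outcomes in $T$.

Suppose that $\omega'=(D,Y,s')$ is not in $T$. Consider the strategy that assigns $(\omega',*)$ to all members of $D$. By condition 3 of Definition 6, for each $\chi\in Y$ it has an $s'$-outcome that omits $\chi$.

Now suppose that $(D,Y,s')\in T$, and let $t$ be a strategy of $D$. We can assume that $t$ has an $s'$-outcome in $T$. Since $D$ is nonempty, all such outcomes come from profiles $\delta_{\omega,\chi}$ with the same $\omega=(C,X,s)$. The costs imply $s\le s'$. If $D\subseteq C$, then all these outcomes include the set $R$ of the witness, which meets $Y$ by condition 1. If $D\not\subseteq C$, then $t$ also determines $\chi$. Its only outcome is then $T_\chi$, which meets $Y$ by condition 2. This proves the claim.

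The lemma follows by induction on $\psi$. The Boolean cases use condition 1 of Definition 5. For an atom $[C:X]_s$, the claim and the induction hypothesis show that $(C,X,s)$ and each of its reducts belong to $T$ exactly when the corresponding weak dilemmas are true in $T$. Condition 2 of Definition 5 completes this case. ⊠

**Theorem 4.** Let $\varphi\in\Phi$ have size $N$.

1. If $\varphi$ is valid, then it has a derivation of size $2^{O(N^2)}$ in $\mathsf{NY}$ and a derivation of size $2^{O(N)}$ in $\mathsf{NY}^+$.
2. If $\varphi$ is not valid, then it is false in a state of a game with at most $2^{3N}$ states and $O(N^2)$ actions.

*Proof.* Start with the set $\mathcal T$ of all types. Consider the $2^{O(N)}$ Minimality axioms $[C:X]_s\to\neg[C:Y]_s$ with $[C:X]_s\in\Sigma$. Under any assignment that satisfies them, the true members of $\Sigma$ and $\Omega$ form a type. Hence $\theta_{\mathcal T}$ has a derivation of size $2^{O(N)}$.

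As long as some pair $(T,\omega)$ has no witness in $\mathcal T$, remove $T$ from $\mathcal T$ and extend the derivation by Lemma 9. After at most $2^{3N}$ rounds, we reach a set $\mathcal T$ to which Lemma 10 applies. At that point $\theta_{\mathcal T}$ has derivations within the bounds of part 1.

If every remaining type contains $\varphi$, then $\theta_{\mathcal T}\to\varphi$ is a tautology. In this case $\varphi$ has the required derivations and is valid. Otherwise, $\varphi$ is false in a state of the game of Lemma 10. ⊠

Theorem 4 confirms Naumov and Yew's conjecture that their system is weakly complete for finite games. The elimination of types is also a decision procedure whenever inclusion of coalitions and comparison of sacrifice functions are decidable. This is the case, for example, for finitely many agents and limits that are rational or infinite.

## Conclusion

We have found the worst-case length of derivations in the logic of ethical dilemmas, up to a constant factor in the exponent. It is $2^{\Theta(N^2)}$ for the original system and $2^{\Theta(N)}$ once the Merge rule is added. For no fixed $k$ does a $k$-bounded system achieve $2^{o(N)}$. The formulae that show this have short proofs in terms of weak dilemmas, which suggests taking the weak dilemma as primitive when the logic is used for reasoning in practice.

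Two questions remain open. Theorem 3 uses two limits on sacrifice, and we do not know whether it holds with only one. Our lower bounds on derivation length also do not cover systems with a rule of uniform substitution for propositional variables, since such systems are not bounded in the sense of Definition 3.
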